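# The bias of stochastic gradient sampling for every noise law via reverse Gaussian convolution inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paulin and Whalley bounded the asymptotic bias of stochastic gradient kinetic Langevin dynamics using the Wasserstein distance between a Gaussian and its convolution with one step of gradient noise. We show that in $W_1$ their bound can be reversed for each individual additive noise law, with dimension-free constants, whenever the bias is below a fixed level. For Gaussian targets the two bounds agree up to a constant rescaling of the noise. For all smooth strongly log-concave targets they agree up to this rescaling, the discretisation error and the square root of a logarithm. The main ingredient is a reverse triangle inequality for Gaussian convolutions. We also determine the convolution distance itself, up to rescaling, in $W_1$, $W_2$ and relative entropy. As applications, we show that the worst bias under a bound on the noise covariance has order $hd/\sqrt{\log d}$, and we prove the $d^{1/4}$ growth for spike noise that Paulin and Whalley left open.

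**Keywords:** stochastic gradient MCMC; kinetic Langevin dynamics; lower bounds; Gaussian mixtures; Wasserstein distance

## 1 Introduction

A common way to sample from $\pi(dx)\propto e^{-V(x)}dx$ on $\mathbb R^d$ is to discretise the kinetic Langevin dynamics
$$dx_t=v_t\,dt,\qquad dv_t=-\nabla V(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t .$$
Its invariant law is $\overline\pi=\pi\otimes\mathsf g$, where $\mathsf g=\mathcal N(0,I_d)$. When $\nabla V$ is expensive, it is replaced by an unbiased estimate (Welling and Teh, 2011; Chen, Fox and Guestrin, 2014). The gradient noise then changes the invariant law, and this limits the stepsize $h$.

Paulin and Whalley (2026a), cited below as PW, reduced this error to a question about Gaussian measures. For a random vector $X$, put
$$\mathsf w_p(X)=W_p(\mathrm{Law}(X)*\mathsf g,\ \mathsf g).$$
Their bias bound for gradient noise $R$ contains the term $h^{-1}\mathsf w_p(hR)$. They estimate it under moment, tail and Poincaré assumptions, obtaining rates that range from $h\sqrt d$ to $hd$.

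This term comes from adding the errors of about $1/h$ steps by the triangle inequality. Independent centred errors often add in quadrature, so one might expect that step to be wasteful for many noise laws. This suggests the following question.

*For a given noise law, is the convolution term the actual bias? If so, which feature of the law determines its size?*

We answer both parts in $W_1$. In $W_2$ we answer the second part and show that the first has a negative answer.

### 1.1 Discretised Langevin dynamics

**Assumption 1.1.** $V\in C^2(\mathbb R^d)$ and $mI_d\preceq\nabla^2V\preceq LI_d$, with $0<m\le L$.

**Assumption 1.2.** The stochastic gradient at step $k$ is $\nabla V-R_k$. The $R_k$ are independent copies of a centred vector $R$ with $\mathbb E\|R\|^2<\infty$.

**Stochastic gradient UBU.** Let $\mathcal U$ be the exact flow, for time $h/2$, of the dynamics with $\nabla V$ removed. One SG-UBU step applies $\mathcal U$, then the kick $v\mapsto v-h\nabla V(x)+hR_k$, then $\mathcal U$ again (see Sanz-Serna and Zygalakis, 2021).

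In statements about this chain, the constants $c,h_0\in(0,1]$ and $C\ge1$ depend only on $m,L,\gamma$. Throughout, $Z\sim\mathsf g$ is independent of all other variables.

Suppose $\gamma\ge\sqrt{8L}$ and $h<1/(2\gamma)$. By PW (Proposition 2.14 and Theorem 2.15), SG-UBU has a unique invariant law $\overline\pi_h$ with finite second moment, and for $p\in\{1,2\}$,
$$W_p(\overline\pi_h,\overline\pi)\le C\big(h\sqrt d+h\|R\|_{L^p}+h^{-1}\mathsf w_p(hR)\big).\tag{1}$$
We also use their spike law $\mu_{s,d}$, the uniform law on $\{\pm se_1,\dots,\pm se_d\}$. Their Proposition D.3 gives
$$W_1(\mu_{s,d}*\mathsf g,\mathsf g)\ge s/4\qquad\text{if } d\ge2,\ s\ge4\sqrt{2\log d}.\tag{2}$$

**Earlier lower bounds.** The lower bounds known to us concern particular noise laws or worst cases. PW compute the bias for a Gaussian target with Gaussian noise, and give heuristic and numerical evidence for spike noise. For overdamped dynamics, Paulin and Whalley (2026b) compute the supremum of the $W_2$ bias over a family of spike laws. That supremum is approached in a limit where the effect of the noise in $W_1$ vanishes. Vollmer, Zygalakis and Teh (2016) expand the bias as $h\to0$ with the problem fixed. Chen, Chewi, Daskalakis and Rakhlin (2026) and Ou and Wang (2026) prove minimax query lower bounds, which do not grow with the dimension.

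**Earlier convolution estimates.** Further upper bounds are due to Fang, Koike and Su (2026) and Chen, Chewi, Lu and Zhang (2026). Chen and Niles-Weed (2022) find the asymptotics for a fixed law as the smoothing variance grows. Our estimates are two-sided and uniform over the law and the dimension.

Bounding $\mathbb Ee^{\langle X,X'\rangle}$ after conditioning is the conditional second moment method of detection theory (Banks et al., 2016; Perry, Wein and Bandeira, 2016). Shamov (2016) proved a qualitative partial converse: absolute continuity of a randomly shifted Gaussian measure forces polynomial moments of $\langle X,X'\rangle$ after reweighting. These works ask whether two measures can be told apart. The bias problem requires the size of their distance when it is arbitrarily small.

## 2 Main results

We first state the convolution inequalities and then apply them to SG-UBU. The proofs of the theorems are in the appendices.

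### 2.1 Reverse Gaussian convolution inequalities

It is useful to restrict Kantorovich duality to convex functions. Define
$$\overline{\mathsf w}(X)=\sup\{\mathbb E\varphi(X+Z)-\mathbb E\varphi(Z):\ \varphi\text{ convex and 1-Lipschitz}\}\le\mathsf w_1(X).$$

**Lemma 2.1.** *Let $\mathsf w$ be any of $\mathsf w_1,\mathsf w_2,\overline{\mathsf w}$.*

*(i) If $X,X'$ are independent, then $\mathsf w(X+X')\le\mathsf w(X)+\mathsf w(X')$.*

*(ii) If $B$ is a matrix with $\|B\|_{\rm op}\le1$, then $\mathsf w(BX)\le\|B\|_{\rm op}\mathsf w(X)$.*

*(iii) For every $\sigma$-field $\mathcal F$, $\overline{\mathsf w}(\mathbb E[X\mid\mathcal F])\le\overline{\mathsf w}(X)$.*

*Proof.* Convolution contracts $W_p$ and preserves the class of convex 1-Lipschitz functions, which gives (i). For (ii), apply the kernel $y\mapsto By+(I_d-BB^\top)^{1/2}Z$ to both measures. Part (iii) is Jensen's inequality. ∎

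By (ii), multiplicative constants can be absorbed into a rescaling of $X$. We do this without further comment.

#### 2.1.1 A reverse triangle inequality

Our main tool says that independent perturbations add linearly in $W_1$ until their total effect is of order one.

**Theorem 2.2.** *There is a universal $c_0>0$ with the following property. If $X$ is centred and integrable, and $S_n$ is a sum of $n$ independent copies of $X$, then*
$$\min\{1,\ n\,\mathsf w_1(c_0X)\}\le\overline{\mathsf w}(S_n)\le\mathsf w_1(S_n)\le n\,\mathsf w_1(X).$$

#### 2.1.2 A two-sided 1-Wasserstein inequality

Let $X,X'$ be independent with law $\mu$. Define
$$\mathcal D(X)=\inf\sum_j\mu(G_j)\sqrt{\log\mathbb E\big[e^{\langle X,X'\rangle}\mid X,X'\in G_j\big]},$$
where the infimum is over countable Borel partitions $(G_j)$ of $\mathbb R^d$, and null cells are omitted.

**Theorem 2.3.** *For every centred integrable $X$,*
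$$\mathcal D(c_0X)\le\mathsf w_1(X)\le\sqrt2\,\mathcal D(X).$$

**Remark 2.4.** The tail-plus-covariance bound of PW (Theorem 2.5) essentially uses one partition: the unit ball, with its complement cut into tiny cells. Theorem 2.3 says that this argument is always sharp, up to rescaling, once the partition is adapted to $\mu$.

Rescaling can have a large effect. For $X\sim\mu_{s,d}$ we have $\mathbb Ee^{\langle X,X'\rangle}=1+(\cosh s^2-1)/d$. If $s^2=\frac12\log d$, then $\mathsf w_1(X)\to0$, whereas $\mathsf w_1(8X)\to\infty$ by (2).

#### 2.1.3 Two-sided 2-Wasserstein and Kullback–Leibler inequalities

In the next definitions, the suprema are over couplings of $X$ with a copy $X'$ that have finite mutual information $I(X;X')$:
$$\mathcal S_t(X)=\sup\big\{t\,\mathbb E\langle X,X'\rangle-I(X;X')\big\},$$
$$\mathcal T(X)=\sup\Big\{\sqrt{(\mathbb E\langle X,X'\rangle)_+}-\sqrt{2I(X;X')}\Big\}.$$

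**Theorem 2.5.** *If $X\sim\mu$ has finite second moment, then*
$$\mathcal S_{1/2}(X)\le\mathrm{KL}(\mu*\mathsf g\,\|\,\mathsf g)\le\mathcal S_1(X),\qquad \mathcal T(X)\le\mathsf w_2(X)\le\mathcal T(2X).$$

Both lower bounds are equalities for point masses. Self-couplings with an information constraint appear in Liu (2025) and in Zou, Chen, Özgür and Wang (2026). Other pairwise bounds for mixtures are given by Kolchinsky and Tracey (2017).

### 2.2 Asymptotic bias of stochastic gradient UBU

Write
$$\Delta_h(R)=h^{-1}\mathsf w_1(hR),\qquad \delta_h=W_1(\overline\pi_h,\overline\pi)+h\sqrt d.$$
The term $h\sqrt d$ is the part of (1) that remains when there is no noise.

**Theorem 2.6.** *Suppose Assumptions 1.1 and 1.2 hold, $\gamma\ge\sqrt{8L}$ and $h<\min\{1,1/(2\gamma)\}$. Then*
$$\delta_h\le C\big(h\sqrt d+\Delta_h(R)\big).\tag{3}$$
*Conversely, if $\delta_h\le1$, then*
$$\Delta_h(cR)\le\delta_h\sqrt{\log(e+1/\delta_h)}.\tag{4}$$

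The bound (3) is a small simplification of (1). The new statement is (4).

**Remark 2.7.** The proof of (4) applies to any invariant law. It uses the Lipschitz continuity of $\nabla V$ but not the convexity of $V$. It also allows position-dependent noise $R(x)$, provided that $\mathbb E\varphi(R(x))\ge\mathbb E\varphi(R)$ for all $x$ and all convex Lipschitz $\varphi$.

For Gaussian targets the logarithm and the discretisation term disappear, and the bias is visible in the position alone. Let $\pi_h$ and $\pi_h^0$ be the position marginals of the invariant laws with and without gradient noise.

**Theorem 2.8.** *Let $V(x)=\frac12x^\top Ax$ with $mI_d\preceq A\preceq LI_d$. Let $\gamma>0$ and $h\le h_0$. Under Assumption 1.2,*
$$\min\{c,\ \Delta_h(cR)\}\le W_1(\pi_h,\pi_h^0)\le\Delta_h(CR),\tag{5}$$
$$h^{-1/2}\mathsf w_2(chR)\le W_2(\pi_h,\pi_h^0)\le h^{-1}\mathsf w_2(ChR).\tag{6}$$

Together with Theorem 2.3, this identifies a small $W_1$ bias with $h^{-1}\mathcal D(hR)$, up to rescaling. It also shows that increasing the batch size has the same effect as decreasing the stepsize, whatever the tails of the noise.

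**Corollary 2.9.** *In the setting of Theorem 2.8, suppose each step averages $k$ independent stochastic gradients. Then*
$$\min\{c,\ \Delta_{h/k}(cR)\}\le W_1(\pi_h,\pi_h^0)\le\Delta_{h/k}(CR).$$

*Proof.* Apply (5) to the averaged noise, and then Theorem 2.2 with $n=k$. ∎

## 3 Examples

### 3.1 The worst noise with bounded covariance

If $\mathrm{Cov}(R)\preceq\sigma^2I_d$, the results of PW place the worst $W_1$ effect of the noise between $h\sigma^2\sqrt d$ and $h\sigma^2d$. Neither endpoint is the correct order.

**Corollary 3.1.** *Let $d\ge2$. In the setting of Theorem 2.8, if $h\sigma^2d\le\sqrt{\log d}$, then*
$$c\,\frac{h\sigma^2d}{\sqrt{\log d}}\le\sup_{\mathrm{Cov}(R)\preceq\sigma^2I_d}W_1(\pi_h,\pi_h^0)\le C\,\frac{h\sigma^2d}{\sqrt{\log d}}.$$
*In the setting of Theorem 2.6, $\mathrm{Cov}(R)\preceq\sigma^2I_d$ implies $\delta_h\le Ch(\sqrt d+\sigma^2d/\sqrt{\log d})$.*

*Proof.* Let $X$ be centred with covariance at most $\tau^2I_d$, and let $X'$ be an independent copy. Put $G=\{x:\|x\|^2\le\frac12\log d\}$ and
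$$t=\mathbb E[\|X\|;X\notin G]\le\tau^2d\sqrt{2/\log d}.$$
Let $\varphi$ be 1-Lipschitz with $\mathbb E\varphi(Z)=0$. Then $\mathbb E[\varphi(X+Z);X\notin G]\le t$. The Gaussian Poincaré inequality gives $\mathbb E\varphi(Z)^2\le1$. By Cauchy–Schwarz in $L^2(\mathsf g)$ and the identity (12) below,
$$\mathbb E[\varphi(X+Z);X\in G]^2\le\mathbb E\big[e^{\langle X,X'\rangle}-1;\ X,X'\in G\big]\le t^2+\tau^4d^{3/2}.$$
The last step uses $e^a-1\le a+a^2e^{|a|}$ and $\mathbb E\langle X,X'\rangle^2\le\tau^4d$. Hence $\mathsf w_1(X)\le C\tau^2d/\sqrt{\log d}$, and both upper bounds follow.

For the lower bound, take $c$ from (5) and let
$$R\sim(1-p)\delta_0+p\mu_{s,d},\qquad s=\frac{4\sqrt{2\log d}}{ch},\qquad p=\frac{\sigma^2d}{s^2}\le1 .$$
Its covariance is $\sigma^2I_d$. By duality and (2),
$$\mathsf w_1(chR)=p\,W_1(\mu_{chs,d}*\mathsf g,\mathsf g)\ge p\sqrt{2\log d}.$$
Now apply (5). ∎

### 3.2 Spike noise

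The next statement with $a=8$ is the example left open in PW (Section D.2). Its bias is large, so we use a test function directly.

**Proposition 3.2.** *Let $\pi=\mathsf g$, $\gamma=2$ and $h=d^{-1/2}$. Fix $a\ge8$, and let $R\sim(1-p)\delta_0+p\mu_{s,d}$ with $p=1/\log d$ and $s=a\sqrt{\log d}/h$. As $d\to\infty$, both $W_1(\pi_h,\pi)$ and $W_2(\pi_h,\pi)$ have exact order $d^{1/4}$.*

*Proof.* By (11) below, $\pi_h$ is the law of $\Gamma_hZ+S$ with $S=\sum_jb_jR_j$. Here $|b_j|\le Che^{-cjh}$, and $b_j/h=jhe^{-jh}+O(h)$ for $jh\le2$. By PW (Lemma C.1), $\Gamma_h=(1+O(h^2))I_d$. Replacing $\Gamma_h$ by $I_d$ therefore changes the distances by $o(1)$.

The upper bound follows from $\mathbb E\|S\|^2\le Chps^2=Ca^2\sqrt d$.

For the lower bound, let $\varphi$ be the distance to the cube $[-t,t]^d$, where $t=\sqrt{2\log d}$. Then $\mathbb E\varphi(Z)^2\le de^{-t^2/2}=1$. Let $J=\{j:\frac12\le jh\le2\}$. For large $d$ and $j\in J$ we have $b_j\ge h/4$, so $b_js\ge2\sqrt{\log d}$.

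The number of nonzero $R_j$ with $j\in J$ is binomial, with mean asymptotic to $\frac32\sqrt d/\log d$. The probability that two of them use the same coordinate is at most $(|J|p)^2/d\to0$. Thus, with probability tending to one,
$$\varphi\Big(\sum_{j\in J}b_jR_j\Big)^2\ge\frac{\sqrt d}{\log d}\,(2-\sqrt2)^2\log d .$$
Since $\varphi$ is convex, $\mathbb E\varphi(S+Z)\ge\mathbb E\varphi(\sum_{j\in J}b_jR_j)\ge cd^{1/4}$. ∎

**Remark 3.3.** Given $c>0$, take $a$ large. Then (2) shows that $\Delta_h(cR)$ is at least of order $\sqrt{d/\log d}$, which exceeds the bias. So the minimum in (5) cannot be removed.

Taking $X'=X$ in Theorem 2.5 gives $\mathsf w_2(chR)\ge ca-2$ for large $d$, while the $W_2$ bias has order $h^{-1/2}$. Thus the lower power of $h$ in (6) is attained. The upper power is attained by Gaussian noise (PW, Proposition C.2). In $W_2$, therefore, the one-step distance does not determine the bias.

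## 4 Conclusion

In $W_1$, the convolution term of Paulin and Whalley cannot be improved for any additive noise law in the small-bias regime, apart from the losses stated in Theorems 2.6 and 2.8. Its size is determined by the inner product of two independent noise samples, through $\mathcal D$.

The results have some limitations. The constant $c_0$ produced by the proof is very small. For non-Gaussian targets, the lower bound concerns the joint law of position and velocity, and we do not know whether its logarithm is necessary. Position-dependent noise is covered only as in Remark 2.7.

## Appendix A. Lower bounds for stochastic gradient UBU

We will repeatedly use the Donsker–Varadhan inequality
$$\int\psi\,dP\le\mathrm{KL}(P\|Q)+\log\int e^\psi\,dQ.\tag{7}$$
Put $\Lambda(\delta)=\delta\sqrt{\log(e+1/\delta)}$.

**Lemma A.1.** *Let $\Psi$ be a jointly measurable random function on $\mathbb R^d$ and $D$ a random vector, with $(\Psi,D)$ independent of $Z$. Suppose that $\mathbb E\|D\|\le\delta$ and $\mathbb Ee^{\lambda\Psi(Z)}\le e^{\lambda^2/2}$ for all real $\lambda$. Then $|\mathbb E\Psi(Z+D)|\le15\Lambda(\delta)$.*

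*Proof.* The hypothesis gives $\mathbb E\Psi(Z)=0$. Averaging it over $\lambda\sim\mathcal N(0,\frac12)$ gives $\mathbb Ee^{\Psi(Z)^2/4}\le2$. Write $\mathbb E_Z$ for integration over $Z$ only, and let $J=\log\mathbb E_Ze^{\Psi(Z)^2/4}$. Then $J\ge0$ and $\mathbb Ee^J\le2$.

For $\theta\in[0,1]$, inequality (7) gives
$$\mathbb E_Z\Psi(Z+\theta D)^2\le4J+2\|D\|^2 .$$
Moreover, $\partial_\theta\mathbb E_Z\Psi(Z+\theta D)=\mathbb E_Z[\Psi(Z+\theta D)\langle D,Z\rangle]$. Apply Cauchy–Schwarz either to this derivative or to the two endpoints. This yields
$$|\mathbb E_Z\Psi(Z+D)-\mathbb E_Z\Psi(Z)|\le\min\{\|D\|,2\}\sqrt{4J+2\|D\|^2}\le3\|D\|+4\min\{\|D\|,1\}\sqrt J .$$
With $j=\log(e+1/\delta)\ge1$, we have $\sqrt J\le\sqrt j+e^{J-j}$. The expectation of the right side is therefore at most $3\delta+4(\delta\sqrt j+2\delta)$. ∎

### A.1 Proof of Theorem 2.6

**The upper bound.** Let $F(x)=\mathbb E\sqrt{d+\|x+Z\|^2}$. This function is even and convex. For $\|x\|\le\sqrt d$, Jensen's inequality gives
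$$\nabla^2F(x)\succeq d\,(2d+\|x\|^2)^{-3/2}I_d\succeq(6\sqrt d)^{-1}I_d .$$
By convexity, $F(x)-F(0)\ge h\|x\|/12$ whenever $\|x\|\ge h\sqrt d$. Since $\mathbb EF(hR)-F(0)\le\mathsf w_1(hR)$, we obtain
$$h\,\mathbb E\|R\|\le h\sqrt d+12\Delta_h(R).$$
Thus (1) implies (3).

**The lower bound.** Write $\delta=\delta_h\le1$. We first use stationarity to express the effect of one noise increment through the friction and the force. We then show that both contributions are at most $Ch\Lambda(\delta)$. Finally, we add up many increments and apply Theorem 2.2.

*Step 1: a stationarity identity.* Couple a sample from $\overline\pi_h$ optimally in $W_1$ with a sample from $\overline\pi$, and call the position of the latter $x^*$. Apply $\mathcal U$ to both, with the same Brownian motion. Let $(y,v)$ be the image of the first sample, and let $v^*$ be the new velocity of the second. Then $(x^*,v^*)\sim\overline\pi$. The position of the second sample moves by at most $h\sqrt d/2$ in mean, so
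$$\mathbb E\|y-x^*\|\le2\delta,\qquad\mathbb E\|v-v^*\|\le\delta.$$

For any $u\in\mathbb R^d$ we have $\mathbb Ee^{V(x^*)-V(x^*-u)}=1$. Smoothness then gives the known sub-Gaussian bound for the score (see Altschuler and Chewi, 2024):
$$\mathbb Ee^{\langle u,\nabla V(x^*)\rangle}\le e^{L\|u\|^2/2}.\tag{8}$$
In particular, $\mathbb E\|\nabla V(x^*)\|\le\sqrt{Ld}$. Hence $v_s=v-s\nabla V(y)$ satisfies $\mathbb E\|v_s-v^*\|\le C\delta$ for $0\le s\le h$.

Let $Q_t\varphi(u)=\mathbb E\varphi(a_tu+b_tZ)$ be the Ornstein–Uhlenbeck semigroup, with $a_t=e^{-t}$ and $b_t=\sqrt{1-a_t^2}$. After the kick, the velocity is $v_h+hR$. The next two applications of $\mathcal U$ act on it by $Q_{\gamma h}$, and by stationarity they return it to the law of $v$. Thus $\mathbb EQ_1\varphi(v_h+hR)=\mathbb EQ_{1-\gamma h}\varphi(v)$.

Let $\varphi$ be convex and 1-Lipschitz. By mollification, we may assume it is smooth. Then
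$$\mathbb EQ_1\varphi(v_h+hR)-\mathbb EQ_1\varphi(v_h)=-\int_{1-\gamma h}^1\mathbb E\,\partial_tQ_t\varphi(v)\,dt+\int_0^h\mathbb E\langle\nabla V(y),\nabla Q_1\varphi(v_s)\rangle\,ds.\tag{9}$$
For the position-dependent noise of Remark 2.7, convexity of $Q_1\varphi$ gives (9) with "$\le$", which is all we use.

*Step 2: the friction and force terms.* For $t\in[\frac12,1]$ write $a=a_t$ and $b=b_t$, so that $a\le b$ and $b\ge\frac12$. We use the rotation of Maurey and Pisier (Pisier, 1986):
$$\partial_tQ_t\varphi(v)=\tfrac ab\,\mathbb E_Z\langle aZ-bv,\nabla\varphi(av+bZ)\rangle .$$
Put $D=\frac ab(v-v^*)$ and $\Psi(z)=\langle az-bv^*,\nabla\varphi(av^*+bz)\rangle$. The inner product above differs from $\Psi(Z+D)$ by at most $\|v-v^*\|/b$. The vectors $aZ-bv^*$ and $av^*+bZ$ are independent standard Gaussians, so Lemma A.1 applies. It bounds the first integrand in (9) by $C\Lambda(\delta)$ in absolute value.

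In the second integrand, replace $\nabla V(y)$ by $\nabla V(x^*)$, at a cost of at most $2L\delta$. With $t=1$, what remains is $a\sqrt L\,\mathbb E\Psi(Z+D)$, where now
$$D=\tfrac ab(v_s-v^*),\qquad\Psi(z)=L^{-1/2}\langle\nabla V(x^*),\nabla\varphi(av^*+bz)\rangle .$$
Since $x^*$ is independent of $(v^*,Z)$, inequality (8) allows us to apply Lemma A.1 again.

Set $Y=a_1v_h+b_1Z$ and $X=hR/e$. These are independent, and we have shown that
$$\mathbb E\varphi(Y+X)-\mathbb E\varphi(Y)\le Ch\Lambda(\delta)\tag{10}$$
for every convex 1-Lipschitz $\varphi$. Also, $W_1(\mathrm{Law}(Y),\mathsf g)\le C\delta$.

*Step 3: adding increments.* Replacing $Y$ by a Gaussian in (10) would cost $C\delta$, which is too much. We therefore sum first. Let $S_j$ be a sum of $j$ fresh independent copies of $X$. Apply (10) to the functions $\mathbb E\varphi(\cdot+S_j)$ for $0\le j<N$, sum over $j$, and only then replace $Y$ by $Z$. This gives
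$$\overline{\mathsf w}(S_N)\le CNh\Lambda(\delta)+C\delta .$$
For $N=\lceil1/(h\Lambda(\delta))\rceil$, the right side is at most a constant $K\ge1$. By Lemma 2.1(ii), $\overline{\mathsf w}(S_N/(2K))\le\frac12$. Theorem 2.2 now gives
$$\mathsf w_1\big(c_0X/(2K)\big)\le1/N\le h\Lambda(\delta),$$
which is (4). ∎

### A.2 Proof of Theorem 2.8

The chain is linear:
$$z_{k+1}=\mathsf M_hz_k+\zeta_k+h\,\mathsf c_hR_k,$$
where the $\zeta_k$ are independent centred Gaussians. In an eigenbasis of $A$ it splits into two-dimensional blocks. Uniformly over eigenvalues $\lambda\in[m,L]$,
$$\mathsf M_h=I_2+h\begin{pmatrix}0&1\\-\lambda&-\gamma\end{pmatrix}+O(h^2),\quad \mathsf c_h=\binom01+O(h),\quad \mathrm{Cov}(\zeta_k)=h\begin{pmatrix}0&0\\0&2\gamma\end{pmatrix}+O(h^2).$$
The drift matrices form a compact family whose eigenvalues have negative real parts. Hence $\|\mathsf M_h^j\|_{\rm op}\le Ce^{-cjh}$ for $h\le h_0$. The invariant law is therefore unique, and
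$$\pi_h^0=\mathrm{Law}(\Gamma_hZ),\qquad\pi_h=\mathrm{Law}(\Gamma_hZ+S),\qquad S=\sum_{j\ge0}B_jR_j.\tag{11}$$
Here $B_j=h\,(I_d,0)\,\mathsf M_h^j\mathsf c_h$, so $\|B_j\|_{\rm op}\le Che^{-cjh}$.

The expansions above show that the covariance $\Gamma_h^2$ converges to $A^{-1}$ uniformly over the blocks. Thus $\Gamma_h$ and $\Gamma_h^{-1}$ are bounded for small $h$, and it suffices to estimate $\mathsf w_p(\Gamma_h^{-1}S)$.

**Upper bounds.** The series for $S$ converges in $L^2$, and Lemma 2.1 gives
$$\mathsf w_p(\Gamma_h^{-1}S)\le\sum_{j\ge0}e^{-cjh}\,\mathsf w_p(ChR)\le Ch^{-1}\mathsf w_p(ChR).$$

**The lower bound in $W_1$.** If the Gaussian noise is removed and every $R_k$ equals a fixed vector $r$, the chain has the fixed point $(A^{-1}r,0)$. Hence $\sum_jB_j=A^{-1}$.

Choose $n$ with $1/h\le n\le C/h$ and $\sum_{j\ge n}\|B_j\|_{\rm op}\le1/(2L)$. Then the matrix $\overline B=n^{-1}\Gamma_h^{-1}\sum_{j<n}B_j$ has smallest singular value at least $ch$. By exchangeability and centring,
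$$\mathbb E\Big[\Gamma_h^{-1}S\ \Big|\ \sum_{j<n}R_j\Big]=\overline B\sum_{j<n}R_j .$$
Lemma 2.1(ii)–(iii) and Theorem 2.2 now give
$$\mathsf w_1(\Gamma_h^{-1}S)\ge\overline{\mathsf w}\Big(ch\sum_{j<n}R_j\Big)\ge\min\{1,\ n\,\mathsf w_1(c_0chR)\}.$$

**The lower bound in $W_2$.** We need two properties of $\mathcal T$.

First, $\mathcal T(\overline X)\le\mathcal T(X)$ if $\overline X=\mathbb E[X\mid\overline X]$. To see this, start from a self-coupling of $\overline X$ and apply the conditional law of $X$ given $\overline X$ independently to its two coordinates. The expected inner product is unchanged, and the mutual information does not increase.

Second, $\mathcal T(S_n)\ge\sqrt n\,\mathcal T(X)$ if $S_n$ is a sum of $n$ independent copies of a centred $X$. Indeed, summing $n$ independent copies of a self-coupling multiplies the expected inner product by $n$ and the mutual information by at most $n$.

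Using Theorem 2.5 twice, we conclude that
$$\mathsf w_2(\Gamma_h^{-1}S)\ge\mathcal T(\Gamma_h^{-1}S)\ge\sqrt n\,\mathcal T(\overline BR)\ge\sqrt n\,\mathsf w_2(\overline BR/2)\ge h^{-1/2}\mathsf w_2(chR/2).\qquad∎$$

## Appendix B. A second moment approach to $W_1(\mu*\mathsf g,\mathsf g)$

In this appendix $C$ is universal, and a prime denotes an independent copy. Let $\ell_x(z)=e^{\langle x,z\rangle-\|x\|^2/2}$ be the density of $\mathcal N(x,I_d)$ with respect to $\mathsf g$. Then
$$\ell_x\ell_{x'}=e^{\langle x,x'\rangle}\ell_{x+x'}.\tag{12}$$
Jensen's inequality on each cell of a partition gives
$$\|\mathbb EX\|\le\mathcal D(X),\qquad\mathcal D(rX)\le r\,\mathcal D(X)\quad(0<r\le1).\tag{13}$$

We first prove the lower bound of Theorem 2.3 up to an additive constant. We then remove that constant by applying the estimate to a long sum and extracting a single summand.

### B.1 A convex test function

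**Lemma B.1.** *For every integrable $X\sim\mu$ there is an even, convex, 1-Lipschitz function $\varphi\ge0$ with $\mathbb E\varphi(Z)\le1$ such that $F(x)=\mathbb E\varphi(x+Z)$ satisfies*
$$\mathbb E\big[e^{\langle X,X'\rangle/16};\ F(X)\le t,\ F(X')\le t\big]\le2e^{(3+t)^2}\quad(t\ge0),\tag{14}$$
$$\mathcal D(X/4)\le7\,(1+\mathbb EF(X)).\tag{15}$$

*Proof.* Let $f_r(z)=\mathbb E\ell_{rX}(z)$. This is a finite convex function with $\mathbb Ef_r(Z)=1$. The set
$$\mathcal K=\{z:f_{1/8}(z)+f_{1/8}(-z)\le4\}$$
is closed, convex and symmetric, and Markov's inequality gives $\mathsf g(\mathcal K)\ge\frac12$. Take $\varphi=\mathrm{dist}(\cdot,\mathcal K)$. Cauchy–Schwarz and the Gaussian Poincaré inequality give
$$(\mathbb E\varphi(Z))^2\le\tfrac12\mathbb E\varphi(Z)^2\le\tfrac12\big(1+(\mathbb E\varphi(Z))^2\big),$$
so $\mathbb E\varphi(Z)\le1$.

Write $f=f_{1/4}$. A Gaussian integral shows that $\mathbb Ef(\frac12z+\frac{\sqrt3}2Z)=f_{1/8}(z)$. Apply (7) to $\mathcal N(y/2,\frac34I_d)$ and $\mathcal N(z/2,\frac34I_d)$, where $z$ is the point of $\mathcal K$ nearest to $y$. This gives
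$$\mathbb E\log\Big(1+f\big(\tfrac12y+\tfrac{\sqrt3}2Z\big)\Big)\le\log5+\frac{\varphi(y)^2}6\le\Big(\frac{3+\varphi(y)}2\Big)^2 .$$
Take square roots, use Jensen's inequality, and average over $y\sim\mathcal N(u,I_d)$:
$$\mathbb E\sqrt{\log(1+f(u/2+Z))}\le\tfrac12(3+F(u)).$$

Suppose $F(x),F(x')\le t$. By convexity, $u=(x+x')/2$ also satisfies $F(u)\le t$. With $K=e^{(3+t)^2}$, Markov's inequality gives
$$\mathbb P\big(f(Z+(x+x')/4)\le K\big)\ge\tfrac12 .$$
On the other hand, (12) gives
$$K\ge\mathbb E[f(Z)^2;f(Z)\le K]=\iint e^{\langle x,x'\rangle/16}\,\mathbb P\big(f(Z+(x+x')/4)\le K\big)\,\mu(dx)\mu(dx').$$
This proves (14).

For (15), use the cells $G_j=\{j-1\le F<j\}$, $j\ge1$. Put $p_j=\mu(G_j)$ and $J=\sum_jjp_j$, so that $1\le J\le1+\mathbb EF(X)$. Comparison with the probabilities $2^{-j}$ gives $\sum_jp_j\log(1/p_j)\le J\log2$. By (14),
$$\mathcal D(X/4)\le\sum_jp_j\sqrt{\log2+(3+j)^2+2\log(1/p_j)}\le4+J+\sqrt{2J\log2}\le7J.\qquad∎$$

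### B.2 From a sum to one summand

**Proposition B.2.** *There is a universal $c_0\in(0,1/84]$ with the following property. If $X\sim\mu$ is centred and integrable and $\overline{\mathsf w}(S_N)\le1$, then $\mathcal D(c_0X)\le1/(4N)$.*

*Proof.* Write $S_N=\sum_{j\le N}X_j$, and let $T=\sum_{j\le N}\varepsilon_jX_j$ with independent uniform signs. Given the signs, $T=S_+-S_-$, where each partial sum $S_\pm$ is a conditional expectation of $S_N$. Convexity of the test functions and Lemma 2.1 give $\overline{\mathsf w}(T/2)\le1$.

Replacing $X$ by $X/2$, we may assume that $\overline{\mathsf w}(T)\le1$. By (13), it suffices to prove $\mathcal D(rX)\le C/N$ for $r^2=1/32$.

*Step 1: good configurations.* Apply Lemma B.1 to $T$. The resulting function $F$ has $\mathbb EF(T)\le2$. The symmetric set $G=\{F\le2^{11}\}$ therefore satisfies $\mathbb P(T\notin G)\le2^{-10}$. Since $T$ is symmetric, (14) gives
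$$\mathbb E[\cosh(\langle T,T'\rangle/16);\ T,T'\in G]\le C.\tag{16}$$
Define
$$\Omega=\Big\{\mathbf x\in(\mathbb R^d)^N:\ \mathbb P_\varepsilon\Big(\sum_j\varepsilon_jx_j\notin G\Big)\le\tfrac1{64}\Big\}.$$
This set is invariant under permutations. By Markov's inequality, $\mathbf X=(X_1,\dots,X_N)$ satisfies $\mathbb P(\mathbf X\notin\Omega)\le1/16$.

Fix $\mathbf x,\mathbf x'\in\Omega$, and put
$$\zeta=\sum_{i,j}\varepsilon_i\varepsilon_j'\langle x_i,x_j'\rangle,\qquad\sigma^2=\sum_{i,j}\langle x_i,x_j'\rangle^2 .$$
Then $\mathbb E\zeta^2=\sigma^2$. Two applications of $\mathbb E\|\sum_i\varepsilon_iu_i\|^4\le3(\sum_i\|u_i\|^2)^2$ give $\mathbb E\zeta^4\le9\sigma^4$. The Paley–Zygmund inequality then gives
$$\mathbb P(|\zeta|\ge\sigma/2)\ge(3/4)^2/9=1/16 .$$
Hence, with probability at least $1/32$, both signed sums lie in $G$ and $|\zeta|\ge\sigma/2$.

Let $\psi=\cosh-1$. Its power series shows that $\psi\big((\sum_ka_k^2)^{1/2}\big)\ge\sum_k\psi(a_k)$. Thus (16) implies
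$$\sum_{i,j}\mathbb E\big[\psi(\langle X_i,X_j'\rangle/32);\ \mathbf X,\mathbf X'\in\Omega\big]\le C.$$
Define
$$G_0=\{x:\mathbb P((x,X_2,\dots,X_N)\in\Omega)\ge\tfrac12\}.$$
All $N^2$ terms of the last sum are equal. Conditioning on $X_1$ and $X_1'$ yields
$$\mathbb E\big[\psi(r^2\langle X,X'\rangle);\ X,X'\in G_0\big]\le C/N^2.\tag{17}$$

*Step 2: the exceptional set is rare.* Put $q=\mu(G_0^c)$, and let $M$ be the number of indices $j$ with $X_j\notin G_0$. By the definition of $G_0$, we have $\mathbb E[M;\mathbf X\notin\Omega]\ge Nq/2$. Cauchy–Schwarz gives
$$(Nq/2)^2\le\mathbb EM^2/16\le(Nq+N^2q^2)/16 .$$
Hence $Nq\le1/3$.

*Step 3: the cost of the exceptional set.* If $q=0$, the terms involving $q$ below are absent. Otherwise, let $Y\sim\mu(\cdot\mid G_0^c)$, and let $F_Y$ be given by Lemma B.1 for $Y$. Since $\overline{\mathsf w}(T)\le1$, we have $\mathbb EF_Y(T)\le2$.

On the event $M=1$, average over the signs of the $N-1$ summands that lie in $G_0$. Because $F_Y$ is nonnegative, convex and even,
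$$2\ge\mathbb P(M=1)\,\mathbb EF_Y(Y)\ge\tfrac23Nq\,\mathbb EF_Y(Y).$$
By (15),
$$q\,\mathcal D(Y/4)\le7(q+3/N)\le24/N.\tag{18}$$

*Step 4: assembling the partition.* Since $X$ is centred, (13) and (18) give
$$\|\mathbb E[X;X\in G_0]\|=q\|\mathbb EY\|\le96/N.$$
Combine this with (17), the bound $\mu(G_0)\ge2/3$, and the inequality $e^a\le1+a+2\psi(a)$. The result is
$$\log\mathbb E\big[e^{r^2\langle X,X'\rangle}\mid X,X'\in G_0\big]\le C/N^2 .$$
Use $G_0$ as one cell, and partition its complement nearly optimally for $Y$. Since $r\le1/4$,
$$\mathcal D(rX)\le C/N+q\,\mathcal D(Y/4)\le C/N.\qquad∎$$

### B.3 Proofs of Theorems 2.2 and 2.3

For any probability measure $\nu$, Talagrand's inequality (Talagrand, 1996), Jensen's inequality and (12) give
$$W_2^2(\nu*\mathsf g,\mathsf g)\le2\,\mathrm{KL}(\nu*\mathsf g\|\mathsf g)\le2\log\iint e^{\langle x,x'\rangle}\nu(dx)\nu(dx').\tag{19}$$
Apply this to each cell of a partition and use the convexity of $W_1$. We obtain $\mathsf w_1(X)\le\sqrt2\,\mathcal D(X)$. The upper bound in Theorem 2.2 is Lemma 2.1(i).

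Suppose that $\overline{\mathsf w}(S_n)\le\delta$ with $0<\delta\le1$. Put $k=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Lemma 2.1(i) gives $\overline{\mathsf w}(S_{nk})\le1$, so Proposition B.2 gives
$$\mathcal D(c_0X)\le\frac\delta{2n},\qquad\text{and hence}\qquad n\,\mathsf w_1(c_0X)\le\delta .$$
This proves Theorem 2.2. With $n=1$, it also proves Theorem 2.3 when $\overline{\mathsf w}(X)\le1$.

If $\overline{\mathsf w}(X)>1$, then (15) gives $\mathcal D(X/4)\le7(2+\overline{\mathsf w}(X))\le21\,\overline{\mathsf w}(X)$. By (13), $\mathcal D(X/84)\le\overline{\mathsf w}(X)\le\mathsf w_1(X)$. ∎

## Appendix C. A stochastic-localization proof of Theorem 2.5

For $\nu$ with finite second moment, write $f_\nu=\int\ell_x\,\nu(dx)$ and $H(\nu)=\mathrm{KL}(\nu*\mathsf g\|\mathsf g)$. The function $\log f_\nu(z)$ lies between an affine function and $\|z\|^2/2$, so its expectations below are finite.

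We use the localization process from Appendix G of PW. Let $U\sim\nu$ and $Y_t=tU+W_t$, where $W$ is an independent Brownian motion. Let $(\mathcal F_t)$ be the filtration of $Y$, and put $a_t=\mathbb E[U\mid\mathcal F_t]$. We need three standard facts.

- The law of $U$ given $\mathcal F_1$ is $\ell_u(Y_1)\nu(du)/f_\nu(Y_1)$.
- The innovation $\beta_t=Y_t-\int_0^ta_s\,ds$ is a standard Brownian motion.
- $H(\nu)=\frac12\int_0^1\mathbb E\|a_t\|^2dt$ (Guo, Shamai and Verdú, 2005).

**Lemma C.1.** *If $\mathrm{KL}(\nu\|\mu)<\infty$, then for every $x\in\mathbb R^d$,*
$$\mathbb E\log f_\mu(x+Z)\ge\langle x,\mathbb EU\rangle-H(\nu)-\mathrm{KL}(\nu\|\mu).$$

The case $x=0$, $\nu=\mu$ is also a consequence of the Gaussian convexity theorem of W.-K. Chen (2023), at least for compactly supported $\mu$.

*Proof.* Put $\rho=d\nu/d\mu$. The vector $z=x+\beta_1$ is $\mathcal F_1$-measurable and has the law of $x+Z$. We have
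$$f_\mu(z)\ge\int\frac{\ell_u(z)}{\rho(u)}\,\nu(du)=f_\nu(Y_1)\,\mathbb E\Big[\frac{e^{\langle U,z-Y_1\rangle}}{\rho(U)}\ \Big|\ \mathcal F_1\Big].$$
Take logarithms, use conditional Jensen, and take expectations. This gives
$$\mathbb E\log f_\mu(x+Z)\ge H(\nu)+\langle x,\mathbb EU\rangle-\int_0^1\mathbb E\langle U,a_t\rangle\,dt-\mathrm{KL}(\nu\|\mu).$$
Since $\mathbb E\langle U,a_t\rangle=\mathbb E\|a_t\|^2$, the integral equals $2H(\nu)$. ∎

*Proof of Theorem 2.5.* For a self-coupling of $\mu$, write $q=\mathbb E\langle X,X'\rangle$ and $I=I(X;X')$.

**Lower bounds.** Let $\nu_x$ be the law of $X'$ given $X=x$. Apply Lemma C.1 to $\nu_x$ and integrate over $x\sim\mu$:
$$H(\mu)\ge q-\mathbb EH(\nu_X)-I .$$
By the chain rule and data processing,
$$\mathbb EH(\nu_X)=H(\mu)+I(X;X'+Z)\le H(\mu)+I .$$
Hence $H(\mu)\ge q/2-I$, as required.

For $W_2$, we use the regularisation estimate of Bobkov, Gentil and Ledoux (2001). Let $0<\theta<1$, and apply the kernel $y\mapsto\mathcal N(\sqrt\theta y,(1-\theta)I_d)$ to an optimal coupling of $\mu*\mathsf g$ and $\mathsf g$. Joint convexity of relative entropy and the bound just proved give
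$$\frac{\theta q}2-I\le H(\mathrm{Law}(\sqrt\theta X))\le\frac{\theta}{2(1-\theta)}\,\mathsf w_2(X)^2 .$$
If $q>2I$, take $\theta=\sqrt{2I/q}$, or let $\theta\downarrow0$ when $I=0$. This gives $\mathsf w_2(X)\ge\sqrt q-\sqrt{2I}$. If $q\le2I$, there is nothing to prove.

**Upper bounds.** Draw $Y\sim\mu*\mathsf g$. Given $Y$, draw $X$ and $X'$ independently from $\ell_x(Y)\mu(dx)/f_\mu(Y)$. This is a self-coupling of $\mu$, and its density with respect to $\mu\otimes\mu$ is
$$j(x,x')=\int\frac{\ell_x\ell_{x'}}{f_\mu}\,d\mathsf g .$$
By (12),
$$j(x,x')\;\mathbb E[f_\mu(Y)\mid X=x,X'=x']=e^{\langle x,x'\rangle}.$$
Taking logarithms and using conditional Jensen gives
$$I=\mathbb E\log j(X,X')\le q-\mathbb E\log f_\mu(Y)=q-H(\mu).$$
Thus $H(\mu)\le\mathcal S_1(X)$.

Finally, the first inequality in (19) gives $\mathsf w_2(X)\le\sqrt{2(q-I)}$. Since $\sqrt{2(q-I)}+\sqrt{2I}\le2\sqrt q$, we conclude that $\mathsf w_2(X)\le2\sqrt q-\sqrt{2I}\le\mathcal T(2X)$. ∎
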